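# Polynomial-Time Recovery of Shared Neurons for Nonlinear Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden layer of neurons is the simplest nonlinear representation that tasks can share. Its statistical benefits are well understood, but existing guarantees either assume an oracle for a nonconvex problem or restrict the hidden weights. This work shows that task diversity also removes the computational obstacle. For Gaussian inputs, we recover a shared layer of ReLU or threshold neurons in polynomial time from two noisy samples per task. The neurons may have bounded biases, may outnumber the input dimension, and need no separation or linear independence. Each task may apply its own nonlinear head. As an application, mixtures of linear classifiers can be learned in polynomial time from two labels per task, whereas one label per task is known to be superpolynomially hard for statistical query algorithms.

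## 1. Introduction

Meta-learning uses many related tasks, each with little data, to find features that make the next task easy [1, 2]. When the features are a neural layer and the tasks are diverse, empirical risk minimization has strong sample complexity guarantees [3, 4]. These analyses do not say how to compute the minimizer.

Efficient meta-learning algorithms have mainly addressed linear representations [5, 6]. In particular, [6] splits the data of each task in two and multiplies the two label–input correlations. Gulluk, Sun, Oymak and Fazel [7] observed that, for Gaussian inputs, this estimator finds the shared subspace however nonlinear the tasks are. Later results on nonlinear tasks [8, 9] also recover a subspace. A layer of $k\ge d$ neurons typically spans all of $\mathbb R^d$, so its subspace carries no information.

Algorithms that recover neurons need further assumptions. For networks with many outputs, the polynomial-time methods of [10, 11] require linearly independent hidden weights, and hence $k\le d$. The method of [12] requires a fixed tensor power of the weights to be robustly independent. A single bias-free ReLU network with arbitrary weights can be learned in time $(dk/\varepsilon)^{O(k)}$ [13], and correlational statistical query algorithms need $d^{\Omega(k)}$ [14]. Polynomial time was recently achieved when all output weights are positive [15, 16] or, with exact labels, when only a fixed number are negative [17]. Task-specific heads have arbitrary signs, and their average over tasks may be zero.

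*Does task diversity suffice to recover a shared hidden layer in polynomial time, with no condition on the directions of its neurons?*

We answer this question affirmatively for Gaussian inputs. To our knowledge it was open even for linear heads and polynomially many samples per task. Our contributions are as follows.

• **Efficient recovery of a nonlinear representation:** We stack logarithmically many copies of the estimator of [6, 7] and use them to locate the hyperplane of every shared neuron from two samples per task. The heads may be nonlinear. A list version of the result makes no structural assumption on the tasks.

• **Few-shot learning and mixtures:** The recovered ReLU layer lets a new linear head be learned with a sample size independent of $d$. We also learn mixtures of $k$ linear classifiers in polynomial time from two labels per task. With one label per task and separation $\Delta$, the known cost is $\min\{d^{O(\log k/\Delta^2)},(d/\Delta)^{O(k)}\}$ [18], and there is a qualitatively matching statistical query lower bound [19].

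The proof rests on one property of the two-sample moment: it is a positive semidefinite form, whatever the tasks are. Diversity makes this form dominate the contribution of each neuron, so the neurons cannot cancel. The domination survives restriction to one Hermite degree, compression, and localization of the input.

Several other ingredients are borrowed. Compressing high-order moments one degree at a time is due to [20, 21]. Drawing a direction at random from compressed moments, and refining a pruned list of candidates, appear in [15, 16, 22]. Those works rely on moments that are positive combinations of few rank-one tensors, which we do not have. Gaussian localization by rejection sampling comes from [23]. We prove the versions that we need.

## 2. Problem Formulation

We write $\langle f,g\rangle=\mathbb E f(x)g(x)$ for $x\sim\mathcal N(0,I_d)$, and $\|\cdot\|_p$ for the corresponding $L^p$ norm. The standard normal density is $\gamma$, the monic Hermite polynomials are $H_j$, and $\bar H_j=H_j/\sqrt{j!}$. Throughout, $B\ge1$, $\lambda\in(0,1]$ and $\varepsilon,\delta\in(0,1/2)$.

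**Definition 2.1. Meta-training data.** A task is a distribution of $(x,y)$ with $x\sim\mathcal N(0,I_d)$. Its regression function is $f(x)=\mathbb E[y\mid x]$. Tasks are drawn independently from an unknown distribution, and each reveals two independent samples $(x,y),(x',y')$. Labels are scaled so that $\mathbb Ey^4\le1$, where the expectation includes the task.

**Definition 2.2. Neurons.** Fix $q\in\{1,2\}$. Let $\sigma(z)=\frac12\operatorname{sign}(z)$ if $q=1$ and $\sigma(z)=\max(z,0)$ if $q=2$. In both cases the $q$-th derivative of $\sigma$ is the unit point mass at zero. A neuron is $\phi_{v,b}(x)=\sigma(v^\top x-b)$ with $\|v\|=1$ and $|b|\le B$. We compare directions and hyperplanes up to orientation:
$$\rho(u,v)=\min_\pm\|u\mp v\|,\qquad \rho\big((u,\beta),(v,b)\big)=\min_\pm\big(\|u\mp v\|+|\beta\mp b|\big).$$

**Definition 2.3. Two-sample moment.** For a real or complex $g\in L^2$, define
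$$Q(g)=\mathbb E\big[yy'g(x)\overline{g(x')}\big]=\mathbb E|\langle f,g\rangle|^2 .$$
A neuron $\phi$ is *$\lambda$-visible* if $Q(g)\ge\lambda|\langle\phi,g\rangle|^2$ for every $g$.

**Assumption 1 (Shared layer).** There are neurons $\phi_i=\phi_{v_i,b_i}$, $i\le k$, such that every task has $f=G(\phi_1,\dots,\phi_k)$ for a task-specific head $G$. Moreover $\mathbb E\Lambda^2\le1$, where $\Lambda$ is defined as follows. If $q=1$, it is the largest change in $G$ caused by flipping one argument. If $q=2$, then $G$ is $C^2$ and $\Lambda$ bounds the absolute values of its first and second partial derivatives.

**Assumption 2 (Diversity).** Every $\phi_i$ is $\lambda$-visible.

The bounds on $\mathbb Ey^4$ and $\mathbb E\Lambda^2$ are normalizations, since dividing the labels by $c$ divides $\lambda$ by $c^2$.

**Example (linear heads).** If $f=\sum_ia_i\phi_i$, Assumption 2 follows from the usual diversity condition $\mathbb Eaa^\top\succeq\lambda I$. This includes a multi-output network whose output matrix has full column rank: take a uniformly random output as the task.

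**Example (nonlinear heads).** Suppose that $\mathbb E[\xi f]=\phi_i$ for some random variable $\xi$ depending on the task. By Cauchy–Schwarz, $\phi_i$ is visible with $\lambda=1/\mathbb E\xi^2$. For a softplus network $G(z)=\sum_lc_l\log(1+e^{a_l^\top z})$ with standard Gaussian weights, take $\xi=2c_1a_{1,i}$. For $q=1$ and $G(z)=\operatorname{sign}(a^\top z)$ with $a$ standard Gaussian, take $\xi=\sqrt{\pi k/8}\,a_i$. In both cases $\lambda$ is inverse polynomial after normalization.

The algorithm uses the parameters
$$L=C_1\Big(B^2+\log\frac2{\lambda\varepsilon}\Big),\quad t=\lceil C_2L\rceil,\quad \kappa=\frac{e^{-L-4B\sqrt t}}{(t+1)^3},\quad D=\Big\lceil\frac{6t}\kappa\Big\rceil .$$
Since $\log(2D)\le L+4\sqrt{Lt}+4\log(t+1)+3$, we can choose absolute constants $C_1,C_2\ge 2$ such that
$$e^L\ge\max\Big\{\frac{6e^{3B^2}}{\lambda\varepsilon^3\gamma(B)^2},\ 7\Big(\frac{10\sqrt L}\varepsilon\Big)^4\Big\},\qquad \frac{\log(2D)}t\le\frac1{43200}.\tag{2.1}$$

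**Definition 2.4. Stacked moment estimator.** Define multilinear maps by $\Phi_1(z_1)=z_1$ and
$$\Phi_j(z_1,\dots,z_j)=U_j^\top\big(\Phi_{j-1}(z_1,\dots,z_{j-1})\otimes z_j\big),\qquad 2\le j\le t.$$
To construct $U_j$, draw $n=8td^6D^436^{t+1}$ fresh tasks. For each input $x$, draw an independent $z\sim\mathcal N(0,I_d)$, put $\zeta=x+\mathrm iz$, and form the matrix with $d+1$ columns
$$F=\operatorname{Re}\Big[\big(\Phi_{j-1}(\zeta,\dots,\zeta)\otimes\zeta\big)\Big(\frac1{\sqrt{j!}},\ \frac{\zeta^\top}{\sqrt{(j+1)!}}\Big)\Big].$$
The columns of $U_j$ are the top $D$ orthonormal eigenvectors (all of them, if there are fewer) of
$$\hat M_j=\frac1{2n}\sum_{\text{tasks}}yy'\big(FF'^\top+F'F^\top\big).$$

**Definition 2.5. Guess.** Build $\Phi_t$. Draw $\ell$ uniformly from $\{1,\dots,t\}$ and independent $z_i\sim\mathcal N(0,I_d)$ for $i\ne\ell$. Return a unit vector $\hat u$ maximizing $\|\Phi_t(z_1,\dots,z_{\ell-1},\hat u,z_{\ell+1},\dots,z_t)\|$. This is a singular vector computation.

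**Definition 2.6. Localized data.** For a unit vector $u$, $|\beta|\le2B$ and $0<h\le1/2$, set
$$A=I-(1-h)uu^\top,\qquad \omega(x)=\frac{\gamma((u^\top x-\beta)/h)}{h\,\gamma(u^\top x)},\qquad W=\frac{e^{3B^2}}h.$$
Then $\omega$ is the density of $\mathcal N(\beta u,A^2)$ relative to $\mathcal N(0,I)$, and $\omega\le h^{-1}e^{\beta^2/(2(1-h^2))}\le W$. Keep each task with probability $\omega(x)\omega(x')/W^2$, and replace each of its samples $(x,y)$ by $(A^{-1}(x-\beta u),\,y/\sqrt W)$.

Candidates are checked with two test functions. The first detects a direction and the second a hyperplane:
$$\psi_u(x)=H_q(u^\top x-\mathrm iR)\,e^{\mathrm iRu^\top x},\qquad \chi_{u,\beta}(x)=\sqrt{2\pi}\,h^{1-q}\,\omega(x)\,H_q\Big(\frac{u^\top x-\beta}h\Big).$$
Let $\mathcal G_h=h\mathbb Z\cap[-2B,2B]$. Every value of $Q$ below is estimated by an average over fresh tasks.

---

**Algorithm 1: Meta-training**

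*List$(\varepsilon,\delta)$.* Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $N=\lceil32\cdot81^t\log(2J/\delta)\rceil$. For $h=1,\frac12,\dots,2^{-(J-1)}$:

1. If $h=1$, the candidates are $N$ independent guesses on the original data. Otherwise, for each $u\in\mathcal U$ and $\beta\in\mathcal G_h$, make $N$ independent guesses $\hat u$ on the localized data. Each gives the candidate $A^{-1}\hat u/\|A^{-1}\hat u\|$.
2. With $R=10\sqrt L/h$, estimate $Q(\psi_u)$ within $e^{-2L}$ for each candidate $u$. Keep those with estimate at least $2e^{-2L}$.
3. Let $\mathcal U$ be a maximal set of kept candidates with pairwise $\rho$-distances above $2h/5$. Truncate it if it has more than $2e^{3L}$ elements.

Return the last list $\mathcal U$.

*Select$(\varepsilon,\delta)$.* Set $h=\sqrt\lambda\,\varepsilon/(100Bk^2)$ and $\mathcal U=\textit{List}(h,\delta/(2k))$. For each $(u,\beta)\in\mathcal U\times\mathcal G_h$, estimate $Q(\chi_{u,\beta})$ within $\lambda/20$, and accept the pair if the estimate is at least $3\lambda/20$. Return a maximal set of accepted pairs with pairwise $\rho$-distances above $2\varepsilon/3$.

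---

## 3. Main Results

Lemmas 3.1 and 3.2 show that one guess has an inverse-polynomial chance of landing near a given neuron. Theorem 3.3 improves this to arbitrary accuracy, and Theorem 3.4 recovers the layer. Theorem 3.5 treats a new task. All proofs are in the appendix.

The *cost* of a procedure is its expected number of tasks and real-arithmetic operations. Elementary functions, Gaussian sampling and eigendecomposition are treated as polynomial-time primitives. The degrees of our polynomial bounds are absolute constants. They are very large, and we make no claim of practicality.

### 3.1. Results on Meta-training

**Lemma 3.1 (Stacked estimator).** Let $v$ be a unit vector, and let $r$ be a square-integrable function of a standard normal $Z$, with coefficients $c_j=\mathbb E\,r(Z)\bar H_j(Z)$. Suppose that $Q(g)\ge\langle r(v^\top\cdot),g\rangle^2$ for all real $g$, and that $c_j^2+c_{j+1}^2\ge\kappa$ for $2\le j\le t$. Then $\|\Phi_t(v,\dots,v)\|^2\ge1/2$ with probability at least $1/2$.

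Thus $D$ coordinates retain half the squared norm of a tensor with $d^t$ entries. We use two consecutive degrees because a bias can make a single Hermite coefficient vanish.

**Lemma 3.2 (Decoding).** If $\|\Phi_t(v,\dots,v)\|^2\ge1/2$, then the guess satisfies $\rho(\hat u,v)\le1/60$ with probability at least $81^{-t}/16$.

**Theorem 3.3 (List recovery).** For any task distribution as in Definition 2.1, *List* has cost $\operatorname{poly}(d,e^{B^2},1/\lambda,1/\varepsilon,1/\delta)$ and returns at most $2e^{3L}$ vectors. For each $\lambda$-visible neuron $\phi_{v,b}$, with probability at least $1-\delta$ the list contains a $u$ with $\rho(u,v)\le\varepsilon$.

This theorem does not use Assumption 1. For instance, it applies if a $\lambda$ fraction of the tasks equal one neuron and the remaining tasks are arbitrary.

**Theorem 3.4 (Recovery of the layer).** Under Assumptions 1 and 2, *Select* has cost $\operatorname{poly}(d,k,e^{B^2},1/\lambda,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$:

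- it returns at most $k$ pairs;
- every $(v_i,b_i)$ is within $\rho$-distance $\varepsilon$ of a returned pair;
- every returned pair is within $\rho$-distance $\varepsilon$ of some $(v_i,b_i)$.

If the hyperplanes are more than $2\varepsilon$ apart, the correspondence is one to one. The cost remains polynomial for biases of order $\sqrt{\log(dk/\varepsilon)}$.

Two samples per task are necessary. For $q=k=1$, let $y=\pm\phi_1(x)$ with a fair sign drawn once per task. Both assumptions hold with $\lambda=1$, yet a single label is independent of its input. Dropping Assumption 2 would admit a single arbitrary network, for which the lower bound of [14] applies.

### 3.2. Results on Few-shot Learning

Let $q=2$. Let $g_1,g_2,\dots$ be an orthonormal basis for the span of the at most $2k$ functions $\sigma(\pm(u^\top x-\beta))$, where $(u,\beta)$ ranges over the output of *Select*. This basis is determined by two-dimensional Gaussian integrals and needs no data. Given $n$ samples of a new task, clip the labels to $[-Y,Y]$, call them $\bar y_i$, and set
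$$\hat f=\sum_l\Big(\frac1n\sum_{i=1}^n\bar y_i\,g_l(x_i)\Big)g_l .$$

**Theorem 3.5.** On the event of Theorem 3.4, every new task with regression function $f^*=\sum_ia_i\phi_i$ satisfies
$$\mathbb E\|\hat f-f^*\|_2^2\le\frac{2kY^2}n+\mathbb E(|y|-Y)_+^2+\varepsilon^2\Big(\sum_i|a_i|\Big)^2 .$$

For subgaussian labels, taking $Y$ of order $\sqrt{\log n}$ makes the first two terms $O(k\log n/n)$. Applying the theorem to each output of a multi-output network learns that network in polynomial time. For Gaussian inputs, this removes the rank conditions on the hidden weights in [10, 11], at the price of doubling the width.

## 4. Mixtures of Linear Classifiers

In this model a task is an index $i\le k$, drawn with probability $w_i$, and its labels are $y=\operatorname{sign}(v_i^\top x)$.

Consider first one sample per task. By [19], for uniform mixtures with separation $\Omega(\Delta)$ and $k^{-1/10}\le\Delta<1$, any statistical query algorithm reaching total variation error $c\Delta/k$ needs tolerance $d^{-\operatorname{poly}(1/\Delta)\log k}$ or $2^{d^{\Omega(1)}}$ queries. Here $c>0$ is a small constant. A second sample removes this barrier.

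**Theorem 4.1.** With two samples per task, each of the following can be done with probability at least $1-\delta$.

(a) For arbitrary $v_i$ and $w_i$, find a mixture of linear classifiers whose law of $(x,y)$ is within total variation distance $\varepsilon$ of the true law, at cost $\operatorname{poly}(d,k,1/\varepsilon,1/\delta)$. The output may have more than $k$ components.

(b) If $w_i\ge w_{\min}$ and $\rho(v_i,v_j)\ge\Delta$ for $i\ne j$, recover every $w_i$ and every $v_i$, including its orientation, within $\varepsilon$, at cost $\operatorname{poly}(d,1/w_{\min},1/\Delta,1/\varepsilon,1/\delta)$.

## Appendix A. Proofs

### A.1. Preliminary facts

We use Gaussian hypercontractivity [24]: a real polynomial $p$ of degree at most $j$ in independent Gaussians satisfies $\mathbb Ep^4\le9^j(\mathbb Ep^2)^2$.

Let $g$ depend on $x$, and $g'$ on $x'$, each possibly with its own independent randomness. Given the task, the two samples are independent, and $\mathbb E[y^2|g|^2\mid\text{task}]\le\mathbb E[y^4\mid\text{task}]^{1/2}\|g\|_4^2$. Hence
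$$\mathbb E|yy'gg'|^2\le\|g\|_4^2\,\|g'\|_4^2 .\tag{A.1}$$

Integrating by parts $q$ times gives, for $s>0$ and $j\ge q$,
$$\mathbb E\,\sigma(sZ-m)H_j(Z)=s^{q-1}H_{j-q}(m/s)\,\gamma(m/s).\tag{A.2}$$

Let $\nu_j$ be the Euclidean norm of $(\bar H_j(b),\bar H_{j+1}(b))$. The recurrence $\sqrt j\,\bar H_{j-1}=b\bar H_j-\sqrt{j+1}\,\bar H_{j+1}$ gives
$$\nu_{j-1}\le\Big(\sqrt{\tfrac{j+1}j}+\tfrac{|b|}{\sqrt j}\Big)\nu_j\le\sqrt{\tfrac{j+1}j}\;e^{|b|/\sqrt j}\,\nu_j .$$
Since $\nu_0\ge1$, it follows that $\nu_j^2\ge e^{-4|b|\sqrt j}/(j+1)$. Combine this with (A.2) and $(j-q)!/j!\ge j^{-2}$. For $0<s\le1$ and $|m/s|\le B$, the Hermite coefficients of $z\mapsto\sigma(sz-m)$ then satisfy
$$c_j^2+c_{j+1}^2\ge\frac{s^2\gamma(B)^2e^{-4B\sqrt t}}{(t+1)^3}=s^2\gamma(B)^2e^L\kappa,\qquad2\le j\le t.\tag{A.3}$$

### A.2. Proof of Lemma 3.1

*The population matrix.* For a real tensor $T$ of order $j$, let
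$$P_T(x)=\mathbb E_z\big[T^\top(x+\mathrm iz)^{\otimes j}\big]/\sqrt{j!}.$$
In one dimension, $\mathbb E_z(x+\mathrm iz)^j=H_j(x)$. So if $T$ is a standard basis tensor in which index $l$ occurs $j_l$ times, then
$$P_T=\Big(\frac{j_1!\cdots j_d!}{j!}\Big)^{1/2}\prod_l\bar H_{j_l}(x_l).$$
There are $j!/(j_1!\cdots j_d!)$ such basis tensors. Hence the sum of $\langle f,P_T\rangle^2$ over all basis tensors is the squared norm of the degree-$j$ Hermite component of $f$. Expanding $\bar H_j(v^\top x)$ in the product Hermite basis also gives $\langle r(v^\top\cdot),P_T\rangle=c_j\,T^\top v^{\otimes j}$.

Define a positive semidefinite matrix $\Sigma_j$ by
$$T^\top\Sigma_jT=Q(P_T)+\sum_{l=1}^dQ(P_{T\otimes e_l}).$$
The two identities above and the hypotheses of the lemma give
$$\operatorname{tr}\Sigma_j\le\mathbb E\|f\|_2^2\le1,\qquad\Sigma_j\succeq\kappa\,v^{\otimes j}(v^{\otimes j})^\top.\tag{A.4}$$

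*Estimation.* Put $O_1=I_d$, $V_j=O_{j-1}\otimes I_d$ and $O_j=V_jU_j$. These matrices have orthonormal columns, and $\Phi_j(z_1,\dots,z_j)=O_j^\top(z_1\otimes\dots\otimes z_j)$. Given the earlier levels, $\hat M_j$ has mean $M_j=V_j^\top\Sigma_jV_j$ and at most $d^2D$ rows.

Each entry of $F$ equals $\operatorname{Re}(T^\top\zeta^{\otimes p})/\sqrt{p!}$ for a unit tensor $T$ of order $p\le t+1$. Since $\mathbb E\zeta\zeta^\top=0$ and $\mathbb E\zeta\zeta^*=2I$, Wick's formula gives
$$\mathbb E|T^\top\zeta^{\otimes p}|^2=2^p\sum_{\pi}T^\top T^\pi\le2^pp!,$$
where $T^\pi$ ranges over the $p!$ permutations of the indices of $T$. By hypercontractivity, the entry has fourth moment at most $36^{t+1}$. By (A.1),
$$\mathbb E\|\hat M_j-M_j\|_F^2\le(d^2D)^2(d+1)^236^{t+1}/n\le\frac1{2tD^2}.$$
Markov's inequality and a union bound show that, with probability at least $1/2$, $\|\hat M_j-M_j\|\le1/D$ at every level.

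*Loss at one level.* Work on this event. Since $\operatorname{tr}M_j\le1$, every discarded eigenvalue of $\hat M_j$ is at most $2/D$. For a unit vector $e$ in the discarded eigenspace, (A.4) gives
$$\kappa\,(e^\top V_j^\top v^{\otimes j})^2\le e^\top M_je\le3/D.$$
Also $\|V_j^\top v^{\otimes j}\|=\|\Phi_{j-1}(v,\dots,v)\|$. Each level therefore reduces $\|\Phi_j(v,\dots,v)\|^2$ by at most $3/(D\kappa)\le1/(2t)$. Its initial value is $1$. ∎

### A.3. Proof of Lemma 3.2

Let $\eta=\log(2D)/t$, $P=vv^\top$ and $P^\perp=I-P$. For $S\subseteq\{1,\dots,t\}$, let $\Pi_S$ be the tensor product with $P^\perp$ in the positions in $S$ and $P$ elsewhere. Put $\mu_S=\|\Pi_SO_t\|_F^2$. Then $\sum_S\mu_S\le D$ and $\mu_\emptyset\ge1/2$.

Let $\Theta=\sum_S3^{-|S|}\mu_S\ge1/2$, and let $\bar s$ be the mean of $|S|$ under the probabilities $3^{-|S|}\mu_S/\Theta$. Jensen's inequality gives $3^{\bar s}\le D/\Theta\le2D$, so $\bar s\le\eta t$.

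Define $K$ by $K^\top u=\Phi_t(z_1,\dots,z_{\ell-1},u,z_{\ell+1},\dots,z_t)$. The guess $\hat u$ is a top left singular vector of $K$. Set
$$p=\prod_{i\ne\ell}\frac{(v^\top z_i)^2}3,\qquad X=p\,\|K^\top v\|^2,\qquad X_\perp=p\,\|P^\perp K\|_F^2 .$$
Because $\frac13\mathbb E[(v^\top z)^2zz^\top]=P+\frac13P^\perp$, we have
$$\mathbb E[X\mid\ell]=\sum_{S\not\ni\ell}3^{-|S|}\mu_S,\qquad\mathbb E[X_\perp\mid\ell]=3\sum_{S\ni\ell}3^{-|S|}\mu_S .$$
Averaging over $\ell$ gives $\mathbb EX=(1-\bar s/t)\Theta\ge3\Theta/4$ and $\mathbb EX_\perp\le3\eta\Theta$.

Given $\ell$, $X$ is a sum of squares of Gaussian polynomials of degree at most $2t$. Hypercontractivity and Minkowski's inequality give $\mathbb EX^2\le81^t\Theta^2$. For the event $\mathcal E=\{X_\perp<6\eta X\}$,
$$\frac\Theta4\le\mathbb E\Big[X-\frac{X_\perp}{6\eta}\Big]\le\mathbb E[X\mathbf 1_{\mathcal E}]\le9^t\,\Theta\sqrt{\mathbb P(\mathcal E)} .$$
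Thus $\mathbb P(\mathcal E)\ge81^{-t}/16$. On $\mathcal E$,
$$\|P^\perp\hat u\|^2\le\frac{\|P^\perp K\|^2}{\|K\|^2}\le\frac{\|P^\perp K\|_F^2}{\|K^\top v\|^2}<6\eta .$$
Hence $\rho(\hat u,v)^2\le2\|P^\perp\hat u\|^2\le12\eta\le60^{-2}$, by (2.1). ∎

### A.4. Proof of Theorem 3.3

Fix a $\lambda$-visible neuron $\phi=\phi_{v,b}$. We show inductively that the round with parameter $h$ ends with a list containing a vector within $h/2$ of $v$. In every round $h>\varepsilon$.

For given $u,\beta,h$, write
$$\alpha=u^\top v,\qquad s=\|Av\|=\sqrt{1-\alpha^2+h^2\alpha^2},\qquad \tilde v=Av/s,\qquad m=b-\beta\alpha .$$
Then $h\le s\le1$ and $\phi(\beta u+A\tilde x)=\sigma(s\tilde v^\top\tilde x-m)$. If $\rho(u,v)\le h\le1/2$ and $\beta$ is the point of $\mathcal G_h$ nearest to $b/\alpha$, then
$$|\alpha|\ge7/8,\qquad s\le\sqrt2\,h,\qquad|m|\le h/2.\tag{A.5}$$

*Step 1: some candidate is within $h/10$ of $v$.* In the first round, apply Lemma 3.1 with $r(z)=\sqrt\lambda\,\sigma(z-b)$. Its coefficient condition follows from (A.3) and (2.1). By Lemma 3.2, each guess is within $1/60$ of $v$ with probability at least $81^{-t}/32$.

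In a later round, the induction hypothesis supplies a pair $(u,\beta)$ satisfying (A.5). Every task is kept with the same probability $W^{-2}$, so localization does not change the distribution of tasks. The two samples of a kept task remain independent, and their new inputs are standard Gaussian. The new regression function is $f(\beta u+A\tilde x)/\sqrt W$, and the new labels have fourth moment at most $W/W^2\le1$.

Let $\tilde Q$ be the two-sample moment of the localized data. For $\tilde g\in L^2$, put $g(x)=\omega(x)\tilde g(A^{-1}(x-\beta u))$. This lies in $L^2$ because $\omega$ is bounded. Visibility gives
$$\tilde Q(\tilde g)=\frac{Q(g)}W\ge\frac\lambda W\big|\langle\sigma(s\tilde v^\top\cdot-m),\tilde g\rangle\big|^2 .$$
By (2.1), $(\lambda/W)s^2\gamma(B)^2e^L\ge1$. So (A.3) lets us apply Lemma 3.1 to $\tilde v$ and $r(z)=\sqrt{\lambda/W}\,\sigma(sz-m)$. By Lemma 3.2, with probability at least $81^{-t}/32$ a guess has the form $\pm(\tilde v+e)$ with $\|e\|\le\theta:=1/60$.

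Since $A^{-1}=I+(h^{-1}-1)uu^\top$,
$$sA^{-1}(\tilde v+e)=v+se+cu,\qquad|c|\le s\theta/h\le\sqrt2\,\theta .$$
As $u$ is within $h$ of $\pm v$, this vector is within $2\sqrt2\,\theta h$ of $(1\pm c)v$. After normalization, its distance from $v$ is at most $4\sqrt2\,\theta h/(1-\sqrt2\,\theta)\le h/10$.

In either case, all $N$ guesses fail with probability at most $\delta/(2J)$.

*Step 2: this candidate is kept.* We have $H_q(z-\mathrm iR)e^{\mathrm iRz}\gamma(z)=(-d/dz)^q[e^{\mathrm iRz}\gamma(z)]$. Integrating by parts along a unit vector $u$ gives
$$\langle\phi,\psi_u\rangle=\alpha^q\,\gamma(b)\,e^{\mathrm iR\alpha b}\,e^{-R^2(1-\alpha^2)/2},\qquad\alpha=u^\top v .$$
If $\rho(u,v)\le h/10$, then $R^2(1-\alpha^2)\le L$ and $\alpha^{2q}\ge1/2$. Visibility and (2.1) give
$$Q(\psi_u)\ge\tfrac12\lambda\gamma(B)^2e^{-L}\ge3e^{-2L}.$$
If the estimates are accurate, this candidate is kept, and every kept candidate has $Q(\psi_u)\ge e^{-2L}$.

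*Step 3: the list is not truncated.* For a polynomial $p$ and $\xi\in\mathbb R^d$, we have $\mathbb E\,p(x)e^{\mathrm i\xi^\top x}=e^{-\|\xi\|^2/2}\,\mathbb E\,p(x+\mathrm i\xi)$. With $a=R\,u^\top u'$, this gives
$$\mathbb E\,\psi_u\overline{\psi_{u'}}=e^{-R^2\|u-u'\|^2/2}\;\mathbb E\,H_q(u^\top x-\mathrm ia)H_q(u'^\top x+\mathrm ia).$$
For $q=1,2$, the quantity $\mathbb E|H_q(Z+\mathrm ia)|^2$ equals $1+a^2$ and $2+4a^2+a^4$, respectively. By Cauchy–Schwarz, the last expectation in the display has modulus at most $7R^4\le e^L$.

Suppose the maximal separated set has $M$ elements. The Gram matrix of their test functions has diagonal entries at most $e^L$ and other entries of modulus at most $e^{L-8L}$. Its operator norm is at most $e^L+Me^{-7L}$. Since $\mathbb E\|f\|_2^2\le1$,
$$Me^{-2L}\le\sum_uQ(\psi_u)=\mathbb E\sum_u|\langle f,\psi_u\rangle|^2\le e^L+Me^{-7L}.$$
Hence $M\le2e^{3L}$, and no truncation occurs. By maximality, the list contains a vector within $2h/5+h/10=h/2$ of $v$. This completes the induction, and the final distance is at most $2^{-J}\le\varepsilon$.

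*Step 4: probability and cost.* We have $\|\psi_u\|_4=O(R^2)$. By (A.1) and Chebyshev's inequality, polynomially many tasks make all estimates in a round accurate, except with probability $\delta/(2J)$. The total failure probability is at most $\delta$.

The quantities $D$, $81^t$, $W$, $R$, $|\mathcal G_h|$ and $|\mathcal U|$ are all $e^{O(L)}=\operatorname{poly}(e^{B^2},1/\lambda,1/\varepsilon)$. A localized task costs $W^2$ original tasks in expectation. The maps $\Phi_j$ are evaluated by their recursion, so no tensor with $d^j$ entries needs to be formed. ∎

### A.5. Proof of Theorem 3.4

*The test on one neuron.* Use the notation of A.4 for an arbitrary unit vector $u$ and $|\beta|\le2B$. We have $\mathbb E[H_q(u^\top\tilde x)\mid\tilde v^\top\tilde x]=(u^\top\tilde v)^qH_q(\tilde v^\top\tilde x)$ and $u^\top\tilde v=h\alpha/s$. So (A.2) with $j=q$ gives
$$\langle\phi_{v,b},\chi_{u,\beta}\rangle=\alpha^q\,\frac hs\,e^{-m^2/(2s^2)}.\tag{A.6}$$
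Its absolute value is at most $h/\max(s,|m|)$. Since $1-|\alpha|\le s^2$, orienting $u$ by the sign of $\alpha$ gives
$$\rho\big((u,\beta),(v,b)\big)\le\sqrt2\,s+|m|+2Bs^2\le5B\max(s,|m|).$$
Therefore
$$|\langle\phi_{v,b},\chi_{u,\beta}\rangle|\cdot\rho\big((u,\beta),(v,b)\big)\le5Bh.\tag{A.7}$$

*The test on a task.* Write $x=x_0+zu$ with $x_0\perp u$, and let derivatives refer to $z$, in the sense of measures. Integration by parts gives
$$\langle f,\chi_{u,\beta}\rangle=\sqrt{2\pi}\;\mathbb E_{x_0}\int\gamma\Big(\frac{z-\beta}h\Big)f^{(q)}(dz),$$
and likewise for each $\phi_i$.

If $q=1$, each jump of $f$ is at most $\Lambda$ times the number of neurons that switch there. Thus $|f'|\le\Lambda\sum_i|\phi_i'|$. If $q=2$, then
$$f''=\sum_i\partial_iG\;\phi_i''+\sum_{i,j}\partial_i\partial_jG\;\phi_i'\phi_j'\,dz,$$
so $|f''|\le\Lambda(\sum_i|\phi_i''|+k^2\,dz)$. The measure $\phi_i^{(q)}$ has the sign of $(u^\top v_i)^q$ for every $x_0$. Using $\mathbb E\Lambda^2\le1$, we obtain in both cases
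$$Q(\chi_{u,\beta})^{1/2}\le\sum_{i=1}^k|\langle\phi_i,\chi_{u,\beta}\rangle|+3k^2h.\tag{A.8}$$

*Conclusion.* By Theorem 3.3, with probability at least $1-\delta/2$ every $v_i$ is within $h$ of the list. Also $\|\chi_{u,\beta}\|_4^4=O(W^3/h^4)$. By (A.1), polynomially many tasks make all estimates in *Select* accurate with probability at least $1-\delta/2$. Assume both events.

By (A.7) and the choice of $h$,
$$|\langle\phi_i,\chi_{u,\beta}\rangle|\ge\frac{\sqrt\lambda}{4k}\quad\Longrightarrow\quad\rho\big((u,\beta),(v_i,b_i)\big)\le\frac\varepsilon3.\tag{A.9}$$

An accepted pair has $Q(\chi_{u,\beta})\ge\lambda/10$, while $3k^2h\le0.03\sqrt\lambda$. By (A.8), the premise of (A.9) holds for some $i$. So every accepted pair is within $\varepsilon/3$ of a true one. Two returned pairs cannot both be this close to the same true pair, so at most $k$ are returned.

Conversely, for each $i$ some tested pair satisfies (A.5). By (A.6), it has
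$$|\langle\phi_i,\chi_{u,\beta}\rangle|\ge(7/8)^2\,2^{-1/2}e^{-1/8}>0.47 .$$
Visibility gives $Q(\chi_{u,\beta})\ge\lambda/5$, so this pair is accepted. By (A.9) it is within $\varepsilon/3$ of $(v_i,b_i)$, and by maximality it is within $2\varepsilon/3$ of a returned pair. ∎

### A.6. Proof of Theorem 3.5

Let $\Pi$ be the orthogonal projection onto the span of the $g_l$. ReLU is $1$-Lipschitz, so $\|\phi_{v,b}-\phi_{u,\beta}\|_2\le\|v-u\|+|b-\beta|$. Both orientations are in the span, so $\|f^*-\Pi f^*\|_2\le\varepsilon\sum_i|a_i|$.

Put $\bar f=\mathbb E[\bar y\mid x]$. Then $\mathbb E\hat f=\Pi\bar f$, and each of the at most $2k$ coefficients of $\hat f$ has variance at most $Y^2/n$. Hence
$$\mathbb E\|\hat f-f^*\|_2^2\le\frac{2kY^2}n+\|\Pi(\bar f-f^*)\|_2^2+\|f^*-\Pi f^*\|_2^2 .$$
By Jensen's inequality, the middle term is at most $\mathbb E(\bar y-y)^2=\mathbb E(|y|-Y)_+^2$. ∎

### A.7. Proof of Theorem 4.1

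Run Algorithm 1 on the labels $y/2$, with $q=B=1$. Task $i$ then has regression function $\phi_i=\phi_{v_i,0}$, which is $w_i$-visible. Assumption 1 holds with $\Lambda=1$.

(a) Run *List* with $\lambda=\varepsilon/(4k)$, accuracy $\varepsilon^2/8$ and failure probability $\delta/(2k)$. Let $\mathcal D=\{\pm\operatorname{sign}(u^\top x):u\in\mathcal U\}$. For unit vectors $u,v$,
$$\|\operatorname{sign}(u^\top x)-\operatorname{sign}(v^\top x)\|_2^2=4\angle(u,v)/\pi\le2\|u-v\|.$$
So, with probability at least $1-\delta/2$, every classifier of weight at least $\lambda$ is within $\varepsilon/2$ of $\mathcal D$ in $L^2$. The other classifiers have total weight at most $\varepsilon/4$. Hence the convex hull of $\mathcal D$ contains a function within $\varepsilon$ of $\bar f=\sum_iw_i\operatorname{sign}(v_i^\top x)$.

The empirical squared loss for predicting $y$ is a convex quadratic in the mixing weights. Its coefficients are averages of bounded variables. By Hoeffding's inequality, $O(\varepsilon^{-4}\log(|\mathcal D|/\delta))$ fresh samples, one per task, make it uniformly $\varepsilon^2$-accurate on the simplex with probability at least $1-\delta/2$. An $\varepsilon^2$-approximate minimizer $\hat f$ can be computed in polynomial time, and it satisfies $\|\hat f-\bar f\|_2^2\le4\varepsilon^2$. The total variation distance between the two laws is $\frac12\|\hat f-\bar f\|_1\le\varepsilon$.

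(b) We may assume $\varepsilon<w_{\min}$. Put $h=\varepsilon\Delta/20$ and run *Select* with accuracy $\varepsilon h$ and failure probability $\delta/2$. By separation, it returns exactly one direction $u$ for each $i$, with $\|u-\varsigma v_i\|\le\varepsilon h$ for an unknown sign $\varsigma$.

Use the test $\chi_{u,0}$ with this value of $h$. For $j\ne i$, (A.7) gives $|\langle\phi_j,\chi_{u,0}\rangle|\le10h/\Delta=\varepsilon/2$. For $j=i$ we have $m=0$ and $h\le s\le h\sqrt{1+\varepsilon^2}$, so (A.6) gives $|\langle\phi_i,\chi_{u,0}\rangle-\varsigma|\le\varepsilon^2\le\varepsilon/2$. Therefore
$$\tfrac12\mathbb E[y\,\chi_{u,0}(x)]=\sum_jw_j\langle\phi_j,\chi_{u,0}\rangle$$
is within $\varepsilon/2$ of $\varsigma w_i$. By Chebyshev's inequality, polynomially many samples estimate all $k$ of these means within $\varepsilon/2$, with probability at least $1-\delta/2$. The sign of each estimate is $\varsigma$, and its absolute value is within $\varepsilon$ of $w_i$. ∎
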